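# On the Completeness of Minimum Complexity Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chi and Geman showed that strong convergence of a minimum complexity estimator depends on how complexities are assigned to functions, and they left the question of rates open. We ask what can be achieved by the best assignment. The observations are i.i.d. from a model whose members have finite relative entropy to a common density, and the parameter lies in any separable metric space. We prove that if any consistent estimator exists, then some complexity function, satisfying Kraft's inequality and independent of the sample size, gives a strongly consistent one. It can be chosen to match the polynomial rate exponent of a given consistent estimator at every density. When the relative entropies are bounded, every uniform rate is attained as well, up to a constant and with $n$ replaced by a multiple of $n/\log n$. An example shows that this logarithm cannot be removed. Nor can the usual light tail condition be imposed: for a quadratic functional, some Kraft code attains the uniform rate $\sqrt{\log n/n}$, while no light-tailed code improves on $n^{-1/3}$. The codes are obtained nonconstructively.**

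***Index Terms*—Adaptive estimation, consistency, Kraft's inequality, minimum complexity estimation, minimum description length, rates of convergence.**

## I. Introduction

A minimum complexity estimator chooses the hypothesis that gives the shortest two-part description of the data. Chi and Geman [1] asked whether the convergence theorems for this estimator are really an argument for regularizing by complexity. They noticed that the standard consistency results survive any permutation of the complexities. They then showed that $L^2$ consistency can fail for one assignment and be restored by another, and they left open the relation between complexity measures and rates.

Their examples raise a broader question. Suppose that some procedure achieves a certain type or rate of convergence. Is there an assignment of complexities under which the shortest description achieves it too? There is reason for doubt. The assignment is made once, for all sample sizes, and the data enter only through the likelihood. The loss, meanwhile, may measure features to which the likelihood is almost insensitive.

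We will show that the answer is yes, up to logarithmic factors, under a mild relative entropy condition on the model. In this sense minimum complexity estimators form a complete class. We will also show that completeness is lost if codelengths are inflated, as they are in the usual theory of rates.

Section II reviews earlier work. Section III states the results, and the Appendix contains the proofs.

These are existence theorems for well-specified models and metric losses. They do not supply codes that are easy to compute.

## II. Codes and Their Known Guarantees

Let $\mu$ be a $\sigma$-finite measure on a countably generated measurable space. A *model* $\mathcal P$ is any set of probability densities with respect to $\mu$, with one finite version fixed for each distribution. Under $P_p$, the observations $X_1,X_2,\dots$ are independent with density $p$.

A *code* is a countable set $\Gamma\subset\mathcal P$ together with a complexity function $L:\Gamma\to[0,\infty)$ that satisfies Kraft's inequality

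$$\sum_{f\in\Gamma}e^{-L(f)}\le1. \tag{1}$$

Neither $\Gamma$ nor $L$ depends on $n$. The minimum complexity estimator $\hat p_n$ achieves

$$\min_{f\in\Gamma}\Big(L(f)-\sum_{l=1}^n\ln f(X_l)\Big). \tag{2}$$

For regression with a known design distribution and normal errors of variance $1/2$, this is the penalized least squares criterion of [1].

Barron and Cover [2] proved that (1) gives setwise consistency when $p$ can be approximated by $\Gamma$ in relative entropy. For $L^1$ consistency and Hellinger rates they required a light tail:

$$\sum_{f\in\Gamma}e^{-\alpha L(f)}<\infty\quad\text{for some }0<\alpha<1. \tag{3}$$

Multiplying any codelength by a constant greater than one produces (3). Barron [3] gave analogous rates for regression. Zhang [4] sharpened the Hellinger bounds, and showed that without (3) the index of resolvability alone determines no Hellinger rate. Grünwald and Mehta [5] treat excess risk for general loss functions. Chi and Geman assume that the sum in (3) is finite for every $\alpha>0$. In all this work the error being bounded is closely tied to the criterion being minimized.

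Less is known in the converse direction. Le Cam and Schwartz [6] characterized the parameters that have consistent estimators, without restricting the form of the estimator. Hoffmann, Rousseau, and Schmidt-Hieber [7] constructed priors whose posteriors concentrate under a general loss. Their priors depend on $n$ and require a geometric condition on the model. Ritov, Bickel, Gamst, and Kleijn [8] showed that a uniformly $\sqrt n$-consistent estimator forces $\sqrt n$-consistency of the posterior at prior-almost every parameter. Such results do not control the minimizer of (2), since a posterior mode can lie far from the bulk of the posterior.

Acharya, Das, Orlitsky, and Suresh [9] showed that maximum likelihood competes with any estimator on a finite sample space, with the failure probability multiplied by the size of that space. Vereshchagin and Vitányi [10] showed that a shortest two-part description yields a hypothesis for which the data are typical, when all finite sets are allowed as hypotheses. We obtain a property of this kind inside a prescribed model.

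Two ideas in our proofs have earlier sources. Lemma 2 adapts the greedy covering by likelihood-ratio levels with which Ryabko [11] matched any predictor by a countable mixture. The use of closed sets to rank hypotheses in Proposition 2 resembles the first-return recovery of Baire class one functions by Darji and Evans [12].

## III. What Can a Complexity Assignment Achieve?

Write $D(p\|q)$ for relative entropy. We use the following condition.

**(A)** There is a density $q$, not necessarily in $\mathcal P$, with $D(p\|q)<\infty$ for every $p\in\mathcal P$.

We say that **(A′)** holds if, moreover, $\sup_{p\in\mathcal P}D(p\|q)<\infty$. Condition (A) holds for the class of all bounded densities on $[0,1]$, and for normal regression over all of $L^2$.

A *parameter* is any map $\phi$ from $\mathcal P$ into a separable metric space $(E,d)$. An *estimator* $T_n$ is a measurable $E$-valued function of $X_1,\dots,X_n$. We compare it with $\phi(\hat p_n)$. In the positive results, an assertion about $\hat p_n$ means that the minimum in (2) is finite and attained, and that every minimizer has the stated property.

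The first proposition concerns uniform rates.

*Proposition 1:* Assume (A). Suppose that for all large $n$

$$\sup_{p\in\mathcal P}P_p\big(d(T_n,\phi(p))>\epsilon_n\big)\le n^{-30}.$$

Then there is a code such that for every $p\in\mathcal P$, with probability one,

$$d(\phi(\hat p_n),\phi(p))\le2\epsilon_n\quad\text{for all large }n.$$

Under (A′), the probability that this inequality fails at time $n$ is $O(n^{-2})$, uniformly in $p$.

The exponent 30 has not been optimized. Polynomially small failure probabilities often cost only a constant. For example, wavelet estimators on a Hölder ball of densities attain the minimax sup-norm rate with such probabilities [13], so Proposition 1 loses only a constant there. In general they cost a logarithm.

*Corollary 1:* Assume (A), and suppose that $\sup_pP_p(d(T_n,\phi(p))>\epsilon_n)\le1/4$ for large $n$. Then the conclusions of Proposition 1 hold with $2\epsilon_n$ replaced by $6\epsilon_{m(n)}$, where $m(n)=\lfloor n/\lceil240\ln n\rceil\rfloor$.

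Most nonparametric convergence is not uniform. The next proposition allows the rate to vary with the density, and treats countably many parameters at once. Put

$$\delta_n=\exp(-\ln^3n).$$

*Proposition 2:* Assume (A). For $k=1,2,\dots$, let $\phi_k$ be a parameter with metric $d_k$. Let $T^k_n$ be an estimator of $\phi_k$ that is consistent in probability at every $p\in\mathcal P$, and let $\epsilon^k_n>0$ be nonincreasing in $n$. There is one code with the following property. For every $k$ and $p$ such that

$$P_p\big(d_k(T^k_n,\phi_k(p))>\epsilon^k_n\big)\le\delta_n\quad\text{for all large }n, \tag{4}$$

we have, with probability one,

$$d_k(\phi_k(\hat p_n),\phi_k(p))\le3\epsilon^k_n\quad\text{for all large }n.$$

*Corollary 2:* Assume (A). There is a code with $\phi(\hat p_n)\to\phi(p)$ a.s. for every $p$ if and only if some estimator $T_n$ is consistent in probability for every $p$. Given such a $T_n$, the code can be chosen so that, for every $p$ and $0<\beta'<\beta$,

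$$d(T_n,\phi(p))=O_P(n^{-\beta})\quad\Longrightarrow\quad d(\phi(\hat p_n),\phi(p))=O(n^{-\beta'})\ \text{ a.s.}$$

Under (A), then, the tie between complexities and functions sought in [1] exists for every metric in which consistent estimation is possible.

On a compact scale of submodels, adaptation is uniform and costs only a constant. No adaptive estimator needs to be given.

*Proposition 3:* Assume (A′), and let $\mathcal P$ be compact in $L^1(\mu)$. Let $\mathcal P_\omega$, $0\le\omega\le1$, be increasing closed subsets with $\mathcal P_1=\mathcal P$. Let $\epsilon_n(\omega')\le n^{\Lambda(\omega'-\omega)}\epsilon_n(\omega)$ for $\omega\le\omega'$, where $\Lambda\ge0$. Suppose that for every $n\ge n_0$ and every $\omega$ there is an estimator with

$$\sup_{p\in\mathcal P_\omega}P_p\big(d(T^\omega_n,\phi(p))>\epsilon_n(\omega)\big)\le\delta_n.$$

Then there is one code such that for every $\omega$ and $p\in\mathcal P_\omega$, with probability one,

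$$d(\phi(\hat p_n),\phi(p))\le2e^{72\Lambda}\epsilon_n(\omega)\quad\text{for all large }n.$$

The probability that this inequality fails at time $n$ is $O(1/\ln^2n)$, uniformly in $\omega$ and $p\in\mathcal P_\omega$.

Could these codes be given light tails, and so be brought within the existing theory? In general they cannot.

*Proposition 4:* Let $e_{jk}$, $j\ge0$, $0\le k<2^j$, be the Haar wavelets on $[0,1]$. Let $\phi(p)=\int p^2$ and

$$\mathcal P=\Big\{1+\sum_{j,k}\theta_{jk}e_{jk}:\ \sup_{j,k}2^{3j/4}|\theta_{jk}|<\tfrac1{20}\Big\}.$$

a) For some code and some $C$,
$$\sup_pP_p\big(|\phi(\hat p_n)-\phi(p)|>C\sqrt{\ln n/n}\,\big)\to0.$$

b) For every code satisfying (3) there is $c>0$ with
$$\liminf_n\ \sup_pP_p\big(|\phi(\hat p_n)-\phi(p)|\ge cn^{-1/3}\big)\ge\tfrac12.$$

This gives description length a distinguished role. Penalties that satisfy Kraft's inequality are complete in the sense above, and the same penalties multiplied by any constant greater than one are not.

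Finally, the logarithm in Corollary 1 is necessary, and the relative entropy condition cannot simply be dropped from its uniform conclusion. Both facts hold for a parameter that a sample proportion estimates uniformly at rate $n^{-1/2}$.

*Proposition 5:* In each of the following cases there are a model and a set $B$ such that, with $\phi(p)=P_p(X_1\in B)$, every code satisfies

$$\sup_pP_p\big(|\phi(\hat p_n)-\phi(p)|\ge\epsilon_n\big)\to1.$$

a) $\epsilon_n=\frac14\sqrt{\ln n/n}$, with a model satisfying (A′).

b) $\epsilon_n=1/(3\sqrt{\ln n})$, with no relative entropy condition on the model.

We do not know whether the power $\ln^3n$ in Propositions 2 and 3 can be lowered to $\ln n$.

## Appendix

Write $w(f)=e^{-L(f)}$ and $f^n=f(X_1)\cdots f(X_n)$, so that $\hat p_n$ maximizes $w(f)f^n$. By (1), the series $\sum_fw(f)f^n$ has integral at most one. It is therefore finite a.s., and the maximum is attained.

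The lower bounds come first.

*Proof of Proposition 4b):* All members of $\mathcal P$ take values in $[1/2,3/2]$. Choose $c_1>0$ such that

$$y^\alpha\le1+\alpha(y-1)-c_1(y-1)^2\quad\text{for }1/3\le y\le3.$$

Fix $f_0\in\Gamma$, with coefficients $\theta_{jk}$, and put $a=\sqrt{c_1/(2n)}$. For independent fair signs $\sigma_k$, let

$$p_\sigma=f_0+a\sum_k\sigma_ke_{Jk}.$$

The inequality defining $\mathcal P$ is strict. Hence, for large $n$, we can choose $J$ with $2^J$ of exact order $n^{2/3}$ so that every $p_\sigma$ lies in $\mathcal P$.

For $f\in\Gamma\setminus\{f_0\}$, put $u=(f/f_0)^\alpha-1$ and $\Delta_f^2=\int(f/f_0-1)^2>0$. Then $\int f_0u\le-c_1\Delta_f^2/2$ and $\int u^2\le\Delta_f^2$. Use $1+x\le e^x$, then $\cosh x\le e^{x^2/2}$, and then Bessel's inequality:

$$\begin{aligned}E_\sigma E_{p_\sigma}(f^n/f_0^n)^\alpha&\le E_\sigma\exp\Big(n\int f_0u+na\sum_k\sigma_k\int ue_{Jk}\Big)\\&\le\exp\big(-nc_1\Delta_f^2/2+n^2a^2\Delta_f^2/2\big)=\exp(-nc_1\Delta_f^2/4).\end{aligned}$$

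By Markov's inequality, the probability that $f_0$ is not the unique minimizer, averaged over $\sigma$, is at most

$$\sum_{f\ne f_0}\big(w(f)/w(f_0)\big)^\alpha\exp(-nc_1\Delta_f^2/4).$$

This tends to zero by (3) and dominated convergence. On the other hand,

$$\phi(p_\sigma)-\phi(f_0)=2^Ja^2+2a\sum_k\sigma_k\theta_{Jk}.$$

By symmetry, this is at least $2^Ja^2\ge cn^{-1/3}$ for at least half of the sign patterns. □

*Proof of Proposition 5:* Consider the rooted tree in which every node has countably infinitely many children. Write $|v|$ for the depth of $v$. Give each node a rational label $\theta_v\in[1/4,3/4]$, in such a way that every such rational occurs infinitely often among the children of each node.

An observation consists of a bit $\xi$ and a coordinate $Z_u$ for each nonroot node $u$. The measure $\mu$ is counting measure on the bit times a product of probability measures $\nu_u$. Let $h_u>0$ be a density with respect to $\nu_u$, with $\nu_u$ and $h_u$ depending only on $|u|$. The model consists of

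$$f_v=\theta_v^\xi(1-\theta_v)^{1-\xi}\prod_uh_u(Z_u),$$

where the product runs over the nonroot nodes on the path from the root to $v$. Let $B=\{\xi=1\}$, so that $\phi(f_v)=\theta_v$.

In case a), let $\nu_u$ be uniform on $\{-1,1\}$ and $h_u(z)=1+2^{-|u|-1}z$. The densities are uniformly bounded, so (A′) holds.

In case b), let $\rho$ be the symmetric density on the line with

$$\int_{|z|>y}\rho=\frac{\ln\ln16}{\ln\ln(y+16)},\qquad y\ge0.$$

Take $\nu_u(dz)=2\rho(z)\,dz/(1+e^z)$ and $h_u(z)=e^z$. Then $\nu_u$ is a probability measure and $h_u\nu_u$ is its reflection.

Fix a code and some $f_v\in\Gamma$. For $f\ne f_v$ put $W_n=\ln(f^n/f_v^n)$, and let

$$\kappa_n=\sup_{f\ne f_v}\ \sup_xP_f(x\le W_n\le x+1).$$

For each such $f$, some node $u$ with $|u|\le|v|+1$ lies on exactly one of the two paths. Under $P_f$, the variable $W_n$ is therefore plus or minus a sum of $n$ independent copies of $\ln h_u(Z_u)$, plus an independent term. Here $Z_u$ has law $\nu_u$ or $h_u\nu_u$.

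In case a) this sum is an affine function of a binomial variable, so $\kappa_n=O(n^{-1/2})$.

In case b), all $n$ summands have absolute value at most $e^n$ with probability at most $e^{-n/\ln n}$, for large $n$, because $\ln\ln16>1$. Outside $[-e^n,e^n]$ the density of a summand is at most $e^{-n}$. Hence $\kappa_n\le e^{-n/\ln n}+ne^{-n}$.

Let $H_n$ be the event that $f_v$ is not the unique minimizer. Change the measure and split the range of $W_n$ into unit intervals, a device familiar from channel coding [14]. This gives

$$P_{f_v}(H_n)\le\sum_{f\in\Gamma\setminus\{f_v\}}E_f\Big[e^{-W_n};\,W_n\ge\ln\frac{w(f_v)}{w(f)}\Big]\le\frac{2\kappa_n}{w(f_v)}.$$

Choose a rational $\theta'\in[1/4,3/4]$ with $\epsilon_n^2\le(\theta'-\theta_v)^2\le9\epsilon_n^2/8$. Let $Q_n$ be the law of $n$ observations when $\theta_v$ is replaced by $\theta'$ in $f_v$. Since $\theta_v(1-\theta_v)\ge3/16$, the likelihood ratio of $Q_n$ to $P_{f_v}$ has second moment at most $e^{6n\epsilon_n^2}$. By the Cauchy–Schwarz inequality,

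$$Q_n(H_n)\le e^{3n\epsilon_n^2}\big(2\kappa_n/w(f_v)\big)^{1/2},$$

which tends to zero in both cases.

Now consider the infinitely many children $u$ of $v$ with $\theta_u=\theta'$. Under $Q_n$, the likelihood ratios of the corresponding $n$-fold laws are i.i.d. over $u$, with mean one. Their averages converge to one in $L^1(Q_n)$. Hence $\inf_uP_{f_u}(H_n)\le Q_n(H_n)$. Outside $H_n$, the error under $f_u$ is $|\theta'-\theta_v|\ge\epsilon_n$. □

The positive results rest on three lemmas. The first is the median device of Nemirovsky and Yudin [15].

*Lemma 1:* Given an estimator $T_m$ and an integer $k$, there is an estimator $\tilde T$ based on $km$ observations such that, for every $p$ and $\epsilon$,

$$P_p(d(T_m,\phi(p))>\epsilon)\le\tfrac14\quad\Longrightarrow\quad P_p(d(\tilde T,\phi(p))>3\epsilon)\le e^{-k/8}.$$

*Proof:* Compute $T_m$ on $k$ disjoint samples. About each of the $k$ values, take the smallest closed ball that contains more than half of them. Let $\tilde T$ be the first value whose ball has the least radius.

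By Hoeffding's inequality, more than half of the values are within $\epsilon$ of $\phi(p)$, except with probability at most $e^{-k/8}$. In that case the ball about $\tilde T$ has radius at most $2\epsilon$ and contains one of those values. □

For $i\ge5$, put $N=2^i$ and call $I_i=\{N,\dots,2N-1\}$ the $i$th *block*. Suppose $D(p\|q)\le i$. Since $E_p\ln^+(p/q)\le D(p\|q)+1$, Markov's inequality applied to $\sum_{l\le2N}\ln^+(p/q)(X_l)$ gives

$$P_p\big(p^n>e^Kq^n\text{ for some }n\in I_i\big)\le N^2/K,\qquad K>0. \tag{5}$$

The next lemma shows that a function of small integral can be exceeded, with high probability under every member of a class, by a maximum of likelihoods of small total weight.

*Lemma 2:* Let $S$ be a set of densities with $D(p\|q)\le i$, and let $g:S\to[0,1]$. Let $V$ be an event determined by $X_1,\dots,X_{2N}$ with $P_p(V)-g(p)\le v$ on $S$. Let $\beta,\zeta>0$. For $n\in I_i$, let $b_n\ge0$ be a measurable function of $X_1,\dots,X_n$ with $\int b_n\,d\mu^n\le\beta$.

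Then there are $m\ge0$, densities $f_1,\dots,f_m\in S$, and weights $t_1,\dots,t_m>0$ such that the decreasing events

$$U_l=V\cup\Big\{\max_{l'<l}t_{l'}f_{l'}^n\le b_n+\beta q^n\ \text{ for some }n\in I_i\Big\},\qquad1\le l\le m+1$$

(an empty maximum being zero), satisfy

a) $P_p(U_{m+1})-g(p)\le v+N^{-7}$ for all $p\in S$;

b) $\sum_lt_l\le N^{20}\beta$;

c) $P_{f_l}(U_l)-g(f_l)\ge P_p(U_l)-g(p)-\zeta$ for all $p\in S$ and $l\le m$.

If $S$ is compact in $L^1(\mu)$ and $g$ is lower semicontinuous, we may take $\zeta=0$.

*Proof:* Put $b_n'=b_n+\beta q^n$. At step $l$, let

$$G_{n,l}=\Big\{\max_{l'<l}t_{l'}f_{l'}^n\le b_n'\Big\}.$$

If $P_p(U_l)-g(p)\le v+N^{-7}$ for all $p\in S$, stop. Otherwise choose $f=f_l$ that violates this inequality and satisfies c). In the compact case an exact maximizer exists, because $p\mapsto P_p(U_l)$ is continuous. Comparing with the hypothesis on $V$, we get

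$$P_f\Big(\bigcup_{n\in I_i}G_{n,l}\Big)>N^{-7}.$$

Let $K=N^{10}$ and $Z_n=b_n'/(\beta f^n)$. Then $E_fZ_n\le2$ and $Z_n\ge q^n/f^n$. By (5) and Markov's inequality, $e^{-K}\le Z_n<e^K$ for all $n\in I_i$, except with probability at most $N^{-8}+2Ne^{-K}\le N^{-7}/2$.

There are $2NK$ pairs $(n,s)$ with $n\in I_i$ and $s$ an integer in $(-K,K]$. For one of them, the set

$$H_l=G_{n,l}\cap\{f^n>0,\ e^{s-1}\le Z_n<e^s\}$$

has $P_f(H_l)\ge N^{-18}/4$. Put $t_l=\beta e^s$. On $H_l$ we have

$$t_lf^n/e\le b_n'<t_lf^n.$$

The first inequality gives $\int_{H_l}b_n'\,d\mu^n\ge t_lN^{-18}/(4e)$. The second shows that $H_l$ misses $G_{n,l+1}$, so the sets $H_l$ belonging to the same $n$ are disjoint. Since $\sum_{n\in I_i}\int b_n'\,d\mu^n\le2N\beta$, it follows that

$$\sum_lt_l\le8eN^{19}\beta\le N^{20}\beta.$$

Every $t_l$ is at least $\beta e^{-K}$, so the procedure stops. □

A *family of tests of level* $\eta_n$ consists of events $R_n(f)$, determined by $X_1,\dots,X_n$, with $P_f(R_n(f))\le\eta_n$ for all $f\in\mathcal P$ and all $n\ge n_0$. Let $C_n$ be the set of $f$ for which $R_n(f)$ does not occur.

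The main lemma makes the minimizer pass its own test. It also makes the minimizer respect any prescribed order of preference $\Omega$.

*Lemma 3:* Assume (A). Let a function $\Omega:\mathcal P\to[0,1]$ and a family of tests be given, such that either

1. $\Omega\equiv0$ and the level is $n^{-30}$, or
2. $\Omega$ is arbitrary and the level is $n^2\delta_n$.

Then there are a code and an integer $i_0$ with the following property. For each $p\in\mathcal P$ and $i\ge\max(i_0,D(p\|q))$ there is an event, of $P_p$-probability at least $1-\Omega(p)/i^2-4^{1-i}$, on which the following hold for all $n\in I_i$.

a) $\hat p_n\in C_n$.

b) For each $\gamma>0$, if $i\ge142/\gamma$, then either $\Omega(\hat p_n)\le\Omega(p)+\gamma$ or $\hat p_n\in G$. Here $G$ is a finite set depending only on $p$ and $\gamma$.

If (A′) holds, $\mathcal P$ is compact, and $\Omega$ is lower semicontinuous, the code can be chosen so that also

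c) $\Omega(\hat p_n)\le\Omega(p)+71/i$.

*Proof:* Here is the idea. Restricted to the event on which it fails its test, a likelihood has a small integral. Lemma 2 lets us outweigh all such failures by adding new hypotheses of small total weight. The new hypotheses have failures of their own, so we repeat, and the weights decrease geometrically.

To enforce the preference, we also outweigh hypotheses whose $\Omega$ is too large. This is needed only at sample sizes up to slightly beyond the block for which a hypothesis was introduced. After that, Lemma 2c) provides an event that distinguishes it from every eligible density with appreciably smaller $\Omega$.

*Step 1: Entries.* The code is assembled from *entries* $(f,t,j,U)$. Each consists of a density $f$, a weight $t>0$, a birth block $j$, and a witness event $U$ determined by $X_1,\dots,X_{2^{j+1}}$.

The *price* of the entry is $t\,c(j,\Omega(f))$, where $c\equiv1$ in case 1 and

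$$c(j,\omega)=\exp\big(j^{2+\omega/2}\big)$$

in case 2. The price is at least the weight. Throughout, $i_0$ is a sufficiently large constant, $i\ge i_0$, and $N=2^i$.

An entry is *mature* at block $i$ if $2^{i-j}\ge i^9$, and *young* otherwise. For a mature entry, split $X_1,\dots,X_N$ into consecutive strings of length $2^{j+1}$. There are at least $i^9/2$ of them. Let $F_i(U)$ be the fraction that lie in $U$.

Let $n\in I_i$ and $a\in\{1/i,2/i,\dots,1\}$. An entry is *rejected at* $(n,a)$ if one of the following holds:

- (R1) $R_n(f)$ occurs.
- (R2) The entry is mature and $F_i(U)<P_f(U)-i^{-3}$.
- (R3) The entry is young and $\Omega(f)>a+70/i$.

In case 1 only (R1) is used.

By Hoeffding's inequality, (R2) has $P_f$-probability at most $e^{-i^3}$. Also $\delta_n\le e^{-0.33i^3}$. In both cases, therefore,

$$P_f\big(\text{(R1) or (R2)}\big)\le N^{-30}/c(i,1). \tag{6}$$

Next, an entry that satisfies (R3) has

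$$c(j,\Omega(f))\ge N^{30}c(i,a). \tag{7}$$

To see this, put $\omega=\Omega(f)$. Youth means $j>i-9\log_2i$, so for large $i$

$$(j/i)^{2+\omega/2}\ge\big(1-9(\log_2i)/i\big)^{5/2}\ge i^{-33/i}.$$

Since $i^{(\omega-a)/2}\ge i^{35/i}$, we get

$$j^{2+\omega/2}\ge i^{2+a/2}\,i^{2/i}\ge i^{2+a/2}+2i\ln i\ge i^{2+a/2}+30\ln N,$$

which is (7).

*Step 2: Construction.* We build generations $r=0,1,2,\dots$ of entries so that generation $r$ has total price at most $2^{-r}$. Generation 0 is empty. Put $V_{i,a,0}=\emptyset$.

Suppose that generation $r-1$ has been built. For each $i\ge i_0$ with $r\le N^5$, each $a$, and each $n\in I_i$, define

$$b_n=N^7\sum t\,f^n\,\mathbf 1\{\text{the entry is rejected at }(n,a)\},$$

where the sum is over the entries of generation $r-1$. By (6), (7), and the price bound for that generation,

$$\int b_n\,d\mu^n\le N^7\cdot2\cdot2^{1-r}\frac{N^{-30}}{c(i,a)}\le\frac{2^{-r}N^{-22}}{c(i,a)}=:\beta_{i,a,r}.$$

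Apply Lemma 2 with these $b_n$, with $\beta=\beta_{i,a,r}$, and with

$$S=\{p\in\mathcal P:D(p\|q)\le i,\ \Omega(p)\le a\},\qquad g=\Omega/i^2,$$

$$V=V_{i,a,r-1},\qquad v=(r-1)N^{-7},\qquad\zeta=\zeta_i=i^{-3}.$$

Under the hypotheses of c), take $i_0\ge\sup_pD(p\|q)$. Then $S$ is compact, and we use $\zeta_i=0$ instead.

Place the entries $(f_l,t_l,i,U_l)$ in generation $r$, and put $V_{i,a,r}=U_{m+1}$. Lemma 2a) supplies the hypothesis on $V$ for the next generation. By Lemma 2b), the new entries have total price at most

$$c(i,a)N^{20}\beta_{i,a,r}=2^{-r}N^{-2}.$$

Summing over $a$ and $i$ gives at most $2^{-r}\sum_ii4^{-i}\le2^{-r}$. This completes the induction.

Let $\Gamma$ be the set of densities that occur in entries, and let $w(f)$ be the total weight of the entries with density $f$. Then (1) holds. Note that only finitely many entries are born in any one block.

*Step 3: The minimizer has an entry that is not rejected.* Fix $p$ and $i\ge\max(i_0,D(p\|q))$. Let $a$ be the least element of $\{1/i,\dots,1\}$ with $a\ge\Omega(p)$. Call an entry *late* if its generation is at least $N^5$. Late entries have total weight at most $2^{1-N^5}$.

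We exclude four events.

- The event $V_{i,a,N^5}$. Its probability is at most $\Omega(p)/i^2+N^{-2}$, by Lemma 2a).
- The event that $\sum_{\text{late}}tf^n>N^3\,2^{1-N^5}p^n$ for some $n\in I_i$. Its probability is at most $N^{-2}$, by Markov's inequality.
- The event that $p^n>e^{N^4}q^n$ for some $n\in I_i$. Its probability is at most $N^{-2}$, by (5).
- In case 2, the event that $F_i(U)>P_p(U)+i^{-3}$ for the witness of some mature entry.

To bound the last event, note that the witnesses from one application of Lemma 2 form a finite decreasing chain. Apply the Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [16], to the number of members of the chain that contain a string. For $k$ independent strings it bounds the probability of a deviation exceeding $\tau$ anywhere in the chain by $2e^{-2k\tau^2}$. Here that is at most $2e^{-i^3}$. There are at most $\sum_{j\le i}j32^j\le N^6$ chains, so the fourth event also has probability at most $N^{-2}$.

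Work outside these events, and let $M_n=\max_fw(f)f^n$. Outside $V_{i,a,N^5}$, we have $M_n>b_n+\beta_{i,a,r}q^n$ for each of the $N^5$ functions $b_n$ built for $(i,a)$. In particular $M_n>0$. The rejected entries that are not late therefore satisfy

$$\sum tf^n\le N^5N^{-7}M_n=N^{-2}M_n.$$

Also $M_n>\beta_{i,a,1}q^n\ge e^{-N^4}q^n$. Hence the late entries satisfy

$$\sum tf^n\le N^3\,2^{1-N^5}e^{2N^4}M_n\le N^{-2}M_n.$$

These two sums total less than $M_n$. So every maximizer $f$ of $w(f)f^n$ has an entry $(f,t,j,U)$ that is not rejected at $(n,a)$. Since (R1) fails, a) follows. In case 1, b) and c) are trivial.

*Step 4: The preference.* Consider that entry in case 2. If it is young, the failure of (R3) gives

$$\Omega(f)\le a+70/i\le\Omega(p)+71/i.$$

Suppose it is mature and $j\ge D(p\|q)$. Let $a'$ be the value of $a$ for which it was created. If $\Omega(p)>a'$, then $\Omega(f)<\Omega(p)$. Otherwise $p$ belonged to the set $S$ from which $f$ was chosen, and Lemma 2c) gives

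$$\Omega(f)-\Omega(p)\le j^2\big(P_f(U)-P_p(U)+\zeta_j\big).$$

Since (R2) fails and the fourth event is excluded,

$$P_f(U)\le F_i(U)+i^{-3}\le P_p(U)+2i^{-3}.$$

Thus $\Omega(f)\le\Omega(p)+2/i+j^2\zeta_j$.

Part b) follows on taking $G$ to be the densities of the entries born in blocks $j<\max(D(p\|q),2/\gamma)$. Under the hypotheses of c), every birth block has $j\ge D(p\|q)$ and $\zeta_j=0$, which gives c). □

The exceptional probabilities in Lemma 3 are summable over $i$. By the Borel–Cantelli lemma, its conclusions hold for all large $n$ with probability one.

*Proof of Proposition 1:* Apply case 1 of Lemma 3 with $R_n(f)=\{d(T_n,\phi(f))>\epsilon_n\}$. When both $p$ and $\hat p_n$ lie in $C_n$, the triangle inequality gives $d(\phi(\hat p_n),\phi(p))\le2\epsilon_n$. With probability one this happens for all large $n$. Under (A′), the probability that it fails is at most $16n^{-2}+n^{-30}$, for all $p$ and all $n$ beyond a fixed index. □

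*Proof of Corollary 1:* Apply Lemma 1 with $k=\lceil240\ln n\rceil$, and then Proposition 1. □

*Proof of Proposition 4a):* Condition (A′) holds with $q\equiv1$. Divide $[0,1]$ into $M$ equal cells, where $M$ is a power of two with $n\le M<2n$. Let $T_n$ be $M$ times the fraction of pairs of observations that share a cell. This is a histogram version of the estimators of Bickel and Ritov [17].

Its bias is, in absolute value, $\sum_{2^j\ge M}\sum_k\theta_{jk}^2=O(M^{-1/2})$. By the variance formula for U-statistics and the bound $p\le3/2$, its variance is $O(1/n+M/n^2)$. Both bounds are uniform on $\mathcal P$. By Chebyshev's inequality, Corollary 1 applies with $\epsilon_n=O(n^{-1/2})$. □

*Proof of Proposition 2:* For integers $k,\nu\ge1$, let $\mathcal F_{k,\nu}$ be the set of $f\in\mathcal P$ such that

$$P_f\big(d_k(T_n^k,T_m^k)>\epsilon_n^k+\epsilon_m^k\big)\le\delta_n+\delta_m\quad\text{for all }m,n\ge\nu. \tag{8}$$

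If $p$ satisfies (4) from index $\nu$ onward, then $p\in\mathcal F_{k,\nu}$.

In the other direction, let $f\in\mathcal F_{k,\nu}$ and $m\ge n\ge\nu$. Then $P_f(d_k(T_n^k,T_m^k)>2\epsilon_n^k)\le\delta_n+\delta_m$. Let $m\to\infty$ and use the consistency of $T^k_m$ to get

$$P_f\big(d_k(T_n^k,\phi_k(f))>2\epsilon_n^k\big)\le\delta_n. \tag{9}$$

Enumerate the pairs $(k,\nu)$ as $(k_l,\nu_l)$. Write $\mathcal F_l$ for the corresponding sets, and define

$$\Omega(f)=\sum_{l\ge1}2^{-l}\,\mathbf 1\{f\notin\mathcal F_l\}.$$

Let $A_1,A_2,\dots$ list all the events appearing in (8), together with the events $\{X_1\in B\}$ for $B$ in a countable generating algebra. Say that $A_l$ is determined by the first $m_l$ observations.

Let $R_n(f)$ be the event that at least one of the following occurs:

- For some $l\le n$ with $\nu_l\le n$ and $f\in\mathcal F_l$, the event in (9) occurs with $k=k_l$.
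- For some $l\le n$ with $m_l\le\sqrt n$, the frequency of $A_l$ among $\lfloor n/m_l\rfloor$ disjoint strings of observations differs from $P_f(A_l)$ by more than $n^{-1/8}$.

By (9) and Hoeffding's inequality, the level is at most

$$n\delta_n+2n\exp(-2\lfloor\sqrt n\rfloor n^{-1/4}),$$

which is below $n^2\delta_n$ for large $n$. Take the code given by case 2 of Lemma 3.

Fix $p$. With probability one, $p\in C_n$ for all large $n$, and hence

$$\sup_{f\in C_n}|P_f(A_l)-P_p(A_l)|\to0\quad\text{for every }l. \tag{10}$$

This has two consequences. First, each fixed $f\ne p$ is eventually outside $C_n$. The finite set in Lemma 3b) is therefore harmless, and

$$\limsup_n\Omega(\hat p_n)\le\Omega(p). \tag{11}$$

Second, if $p\notin\mathcal F_{l'}$, then $p$ strictly violates one of the inequalities (8) defining that set. By (10), $C_n$ is eventually disjoint from $\mathcal F_{l'}$.

Now suppose that (4) holds for $k$ and $p$, so that $p\in\mathcal F_l$ for some $l$ with $k_l=k$. For large $n$, the density $\hat p_n$ lies outside every $\mathcal F_{l'}$ with $l'\le l+2$ that does not contain $p$. If it also lay outside $\mathcal F_l$, we would have

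$$\Omega(\hat p_n)\ge\Omega(p)+2^{-l}-2^{-l-2}.$$

By (11), this happens only finitely often.

So $\hat p_n\in\mathcal F_l\cap C_n$ for all large $n$, and then $d_k(T_n^k,\phi_k(\hat p_n))\le2\epsilon_n^k$. By (4) and the Borel–Cantelli lemma, $d_k(T_n^k,\phi_k(p))\le\epsilon_n^k$ for all large $n$. The triangle inequality completes the proof. □

*Proof of Corollary 2:* If ties are broken by a fixed enumeration of $\Gamma$, then $\phi(\hat p_n)$ is an estimator. This gives one direction.

For the other, let $T_n$ be consistent. Form $\tilde T_n$ by Lemma 1, with $k=\lceil8\ln^3n\rceil$ and $m=\lfloor n/k\rfloor$. (Define it arbitrarily when $m=0$.) At every $p$, this estimator satisfies (4) for each positive constant sequence. If $d(T_n,\phi(p))=O_P(n^{-\beta})$, it also satisfies (4) for the sequence $n^{-\beta'}$ whenever $\beta'<\beta$.

Apply Proposition 2 to $\tilde T_n$, with the constant sequences $1,1/2,1/3,\dots$ and the sequences $n^{-\beta'}$ for rational $\beta'>0$. □

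*Proof of Proposition 3:* Put $\Omega(f)=\inf\{\omega:f\in\mathcal P_\omega\}$. Its sublevel sets are intersections of closed sets, so it is lower semicontinuous.

Let $R_n(f)$ be the event that $d(T_n^\omega,\phi(f))>\epsilon_n(\omega)$ for some $\omega\in\{1/n,2/n,\dots,1\}$ with $f\in\mathcal P_\omega$. These tests have level $n\delta_n$. Take the code given by case 2 of Lemma 3, with property c).

Let $p\in\mathcal P_\omega$. Let $\omega'$ be the least point of the grid $\{1/n,\dots,1\}$ exceeding $\omega+71/\ln n$, or 1 if there is none. Then $\omega\le\omega'\le\omega+72/\ln n$.

For $n\in I_i$ we have $i\ge\ln n$. On the event of Lemma 3, therefore, both $p$ and $\hat p_n$ belong to $\mathcal P_{\omega'}$, and $\hat p_n\in C_n$. If also $p\in C_n$, then

$$d(\phi(\hat p_n),\phi(p))\le2\epsilon_n(\omega')\le2e^{72\Lambda}\epsilon_n(\omega).$$

The exceptional probability is at most $i^{-2}+4^{1-i}+n\delta_n$. The almost sure statement follows from the Borel–Cantelli lemma, applied over blocks for the first two terms and over $n$ for the third. □
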